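# Worst-Case Matrices for Sampling Techniques in the Nyström Method

Claude

*Autonomous unpublished manuscript*

## Abstract

The Nyström method approximates a positive semidefinite matrix from a random sample of its columns. We ask which matrix is hardest for each of the standard fixed sampling distributions. We study the approximation without rank truncation, on $n\times n$ matrices with diagonal at most one.

If each column is kept independently with probability $p$, and $(1-p)^t\le 1/20$, we prove that the spectral error is below $t$ with probability at least $(1-(1-p)^t)^{n/t}$. When $t$ divides $n$, equality holds for orthogonal clusters of $t$ identical points. For $l$ uniform draws, with or without replacement, the same matrix maximizes the expected number of eigenvalues of the error that are at least $t$. With replacement, the largest mean squared Frobenius error is exactly $n^2l^l/(l+1)^{l+1}$ when $l+1$ divides $n$.

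Sampling with replacement by squared column norms is polynomially worse. Over unit-diagonal matrices of all sizes, its worst expected error divided by $n$ has order $l^{-1/4}$ in Frobenius norm and $l^{-1/3}$ in spectral norm.

## 1 Introduction

Kernel matrices in modern applications are often too large to form. The Nyström method (Williams and Seeger, 2000) replaces such a matrix by an approximation built from a few of its columns, so its accuracy depends on how those columns are drawn. Kumar et al. (2009) compared the fixed distributions in common use. In their experiments uniform sampling beat diagonal and column-norm sampling, and sampling without replacement improved it further. On the theoretical side they compared two upper bounds. Such a comparison cannot rank the methods, since either bound may be loose. We therefore ask: *what is the worst matrix for each sampling technique, and how large is the error on it?*

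Later work gave much stronger guarantees in terms of coherence (Gittens, 2011; Gittens and Mahoney, 2016) and effective dimension (Bach, 2013; Alaoui and Mahoney, 2015; Rudi et al., 2015; Musco and Musco, 2017). These rest on matrix concentration inequalities, whose logarithmic factors are known to be necessary by coupon collector examples (Tropp, 2011). Wang and Zhang (2013) proved lower bounds using equicorrelated blocks. Epperly and Webber (2026) identified exact worst cases for rotation-invariant sketches. We know of no such result for uniform column sampling, where the error depends on the eigenvectors as well as the spectrum.

This paper shows that the coupon collector example is exactly extremal for uniform sampling. For a fixed number of draws we prove this for expected spectral statistics. For independent sampling, when a cluster is missed with probability at most $1/20$, we prove it for the probability of success itself. The latter is our main result. It does not follow from an eigenvalue-by-eigenvalue comparison: one column removes a whole cluster, whereas a large eigenvalue of a general matrix may shrink only gradually. We also determine the worst-case rates of column-norm sampling.

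Section 2 fixes notation. Section 3 treats uniform and diagonal sampling and compares the bounds with earlier ones. Section 4 treats column-norm sampling.

## 2 Preliminaries

Let $G=X^\top X\in\mathbb R^{n\times n}$ be symmetric positive semidefinite (SPSD), with columns $G^{(i)}$. For a sample $S$ of indices, let $C$ contain the sampled columns and let $W$ be the corresponding principal submatrix. The rank-$k$ Nyström approximation is $\tilde G_k=CW_k^+C^\top$, where $W_k$ is the best rank-$k$ approximation of $W$. Except in Proposition 1 we do not truncate, and we study the error
$$R=G/S:=G-CW^+C^\top=X^\top Q_SX .$$
Here $Q_S$ projects onto the orthogonal complement of the sampled columns of $X$. Equivalently (Anderson and Trapp, 1975),
$$x^\top (G/S)\,x=\min_{\operatorname{supp}y\subseteq S}(x+y)^\top G\,(x+y).\tag{1}$$
Thus $0\preceq G/S\preceq G$, the error decreases as $S$ grows, and $(G/S)/i=G/(S\cup\{i\})$. Scalar functions act on matrices through their eigenvalues.

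When $t$ divides $n$, the *cluster matrix* $J_{n,t}$ is block diagonal with $n/t$ all-ones blocks of order $t$. Its error has one eigenvalue $t$ for each block missed by the sample, and its other eigenvalues are zero.

We say that $l$ successive draws have *scales* $N_1,\dots,N_l>0$ if, given the past, draw $j$ selects each new column $i$ with probability at least $G_{ii}/N_j$. A draw may also return a repeated column or nothing. We write
$$\pi(\lambda)=\prod_{j=1}^l\Big(1-\frac{\lambda}{N_j}\Big)_+,\qquad h=\sum_{j=1}^l\frac1{N_j},$$
so that $\pi(\lambda)\le e^{-h\lambda}$. Three standard methods fit this definition.

| Method | Assumption | $N_j$ |
|---|---|---|
| Uniform without replacement | $G_{ii}\le1$ | $n-j+1$ |
| Uniform with replacement | $G_{ii}\le1$ | $n$ |
| Diagonal ($p_i\propto G_{ii}$) with replacement | $G\neq0$ | $\operatorname{Tr}G$ |

In each case $\pi(t)$ is the probability of missing a given block of $J_{n,t}$.

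## 3 Worst Cases for Uniform and Diagonal Sampling

We first bound the effect of one column (Section 3.1) and derive a bound on expectations (Section 3.2). We then prove the main result (Sections 3.3 and 3.4).

### 3.1 Effect of a Single Column

For SPSD $R$ with $R_{ii}>0$, let $u=R^{1/2}e_i/\sqrt{R_{ii}}$ and define
$$\langle f\rangle_i=u^\top f(R)u=(Rf(R))_{ii}/R_{ii}.$$
Since $u$ is a unit vector, this is an average of $f$ over the spectrum of $R$. Moreover,
$$\sum_{i:R_{ii}>0} R_{ii}\langle f\rangle_i=\operatorname{Tr}Rf(R).\tag{2}$$

**Lemma 1.** *Let $f$ be convex and nondecreasing on $[0,\|R\|_2]$, with $f(0)=0$, and let $R_{ii}>0$.*

*(a) $\operatorname{Tr}f(R/i)\le\operatorname{Tr}f(R)-\langle f\rangle_i$.*

*(b) If $v=1-f$ is positive on this interval, then $\det v(R/i)\ge\langle 1/v\rangle_i\det v(R)$.*

*Proof.* We have $R/i=R^{1/2}(I-uu^\top)R^{1/2}$. Its eigenvalues are therefore $0$ together with those of the compression $R|_{u^\perp}$. Jensen's inequality gives $f(y^\top Ry)\le y^\top f(R)y$ for unit vectors $y$. Since $f$ is nondecreasing, the Courant–Fischer theorem yields
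$$f\big(\lambda_j(R|_{u^\perp})\big)\le\lambda_j\big(f(R)|_{u^\perp}\big)\quad\text{for all }j.$$
Summing proves (a). Subtracting from one and multiplying gives $\det v(R/i)\ge\det\big(v(R)|_{u^\perp}\big)$. By Cramer's rule the right side equals $u^\top v(R)^{-1}u\,\det v(R)$. ∎

The eigenvalue comparison is standard (see Bourin, 2004). Averaged over the pivot, part (a) is the trace inequality used for randomly pivoted Cholesky by Epperly (2026) and Fang et al. (2026, Lemma 3.3).

**Lemma 2.** *If $\phi(\lambda)=\lambda/(\alpha+\beta\lambda)$ with $\alpha>0$ and $\beta\ge0$, then $\phi(G)/S=\phi(G/S)$.*

*Proof.* For invertible $G$, the nonzero block of $G/S$ is the inverse of the block of $G^{-1}$ indexed by the complement of $S$. The claim then follows from $\phi(G)^{-1}=\alpha G^{-1}+\beta I$. By (1), the map $G\mapsto G/S$ is continuous along decreasing sequences. The general case follows by letting $\epsilon\downarrow0$ in $G+\epsilon I$. ∎

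### 3.2 Bound on Expectation

**Theorem 1.** *Let $G$ be SPSD and let $R$ be the error after $l$ draws with scales $N_1,\dots,N_l$. Then $\pi(\|R\|_2)>0$ almost surely. For every convex $f:[0,\infty)\to[0,\infty)$ with $f(0)=0$,*
$$\mathbf E\sum_{j=1}^n\frac{f(\lambda_j(R))}{\pi(\lambda_j(R))}\le\operatorname{Tr}f(G).\tag{3}$$
*For each of the three methods of Section 2, equality holds when $G=J_{n,t}$ and $\pi(t)>0$.*

**Corollary 1.** *In the setting of Theorem 1, for all $t>0$ and $q>1$,*
$$\mathbf E\,\#\{j:\lambda_j(R)\ge t\}\le\frac{\operatorname{Tr}G}{t}\,\pi(t),\tag{4}$$
$$\mathbf E\operatorname{Tr}R^q\le\operatorname{Tr}G\cdot\max_{\lambda\ge0}\lambda^{q-1}\pi(\lambda).\tag{5}$$
*For the three methods, $J_{n,t}$ attains (4), and it attains (5) when the maximum is at $\lambda=t$. In particular $\mathbf E\|R\|_F^2\le\operatorname{Tr}G/(eh)$. If $G_{ii}\le1$, then uniform or diagonal sampling with replacement satisfies*
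$$\mathbf E\|R\|_F^2\le n^2\frac{l^l}{(l+1)^{l+1}},\tag{6}$$
*with equality for $J_{n,n/(l+1)}$ when $l+1$ divides $n$.*

*Proof of Theorem 1 and Corollary 1.* Let $R_j$ be the error after $j$ draws. Let $\pi_j$ be the product of the first $j$ factors of $\pi$, and set $F_j=f/\pi_j$. We show by induction that $\pi_j(\|R_j\|_2)>0$ and
$$\mathbf E[\operatorname{Tr}F_j(R_j)\mid\text{past}]\le\operatorname{Tr}F_{j-1}(R_{j-1}).\tag{7}$$

Write $A=R_{j-1}$. Then $A_{ii}\le G_{ii}$, and $A_{ii}=0$ for columns already drawn. Hence every $i$ is drawn with probability at least $A_{ii}/N_j$, which forces $\operatorname{Tr}A\le N_j$.

If $\|A\|_2=N_j$, then $A$ has rank one and the drawn column has $A_{ii}>0$ almost surely. So $R_j=0$, and both claims hold.

Otherwise $\pi_j>0$ on $[0,\|A\|_2]$. On this interval $F_j$ is a product of nonnegative nondecreasing convex functions, and so has the same three properties. Lemma 1(a) and (2) bound the left side of (7) by
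$$\operatorname{Tr}F_j(A)-N_j^{-1}\operatorname{Tr}AF_j(A)=\operatorname{Tr}F_{j-1}(A).$$
Iterating (7) proves (3).

Now take $f(\lambda)=\lambda$. Since $\lambda/\pi(\lambda)$ is increasing, (4) follows. Writing $\lambda^q=\lambda^{q-1}\pi(\lambda)\cdot\lambda/\pi(\lambda)$ gives (5). The Frobenius bounds follow because $\lambda e^{-h\lambda}\le1/(eh)$ and $\lambda(1-\lambda/N)_+^l$ is largest at $\lambda=N/(l+1)$. All the equality statements hold because each block of $J_{n,t}$ is missed with probability $\pi(t)$. ∎

### 3.3 Bound on Probability

Inequality (4) is the union bound of a coupon collector. We now obtain the collector's exact probability. Define
$$d_\mu=\operatorname{Tr}G(G+\mu I)^{-1},\qquad D_t=\inf_{\mu>0}\,(1+\mu/t)\,d_\mu .$$
Taking $\mu\to\infty$, $\mu\to0$ and $\mu=t$ shows that
$$D_t\le\min\{\operatorname{Tr}G/t,\ \operatorname{rank}G,\ 2d_t\}.$$

**Theorem 2.** *Let $G$ be SPSD, and let $s,t>0$ satisfy $e^{-st}\le1/20$. Keep each column $i$ independently with probability $p_i\ge1-e^{-sG_{ii}}$. Then*
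$$\Pr\big[\|R\|_2<t\big]\ge(1-e^{-st})^{D_t}.\tag{8}$$
*In particular, if $G_{ii}\le1$, all $p_i=p$, and $(1-p)^t\le1/20$, then*
$$\Pr\big[\|R\|_2<t\big]\ge\big(1-(1-p)^t\big)^{n/t},\tag{9}$$
*with equality for $J_{n,t}$ when $t$ divides $n$.*

If $\|G\|_2\ge t$, which is the only nontrivial case, then $D_t\ge1$. The hypothesis $e^{-st}\le1/20$ is then automatic whenever the right side of (8) is at least $0.95$.

**Corollary 2.** *Let $\tau_i=(G(G+\mu I)^{-1})_{ii}$ be the ridge leverage scores, and let $s\ge2\log20$. If columns are kept independently with $p_i\ge1-e^{-s\tau_i}$, then*
$$\Pr\big[\|R\|_2<\mu\big]\ge(1-e^{-s/2})^{2d_\mu}.$$
*Equality holds for $G=J_{n,t}$, $\mu=t$ and $p_i=1-e^{-s\tau_i}$.*

**Corollary 3.** *Draw $l$ columns uniformly, either with replacement, or without replacement and with $l\le n/2$. Let $n,t,l$ vary so that $t$ divides $n$, $n/t\to\infty$, and $th-\log(n/t)\to x\in\mathbb R$. Then*
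$$\inf_{G\succeq0,\ G_{ii}\le1}\Pr\big[\|R\|_2<t\big]\longrightarrow\exp(-e^{-x}).$$

The proof follows a determinant of the error as the columns arrive in continuous time. Characteristic polynomials were used for column selection by Cai et al. (2024), and a potential with a moving barrier goes back to Batson et al. (2012). The difficulty here is that the potential must lose nothing on the cluster matrix while remaining valid for arbitrarily large and small eigenvalues. The next lemma, proved in Section 3.4, supplies it. Dots denote derivatives in $a$.

**Lemma 3.** *Let $T\ge\log20$ and $\mu>0$. There are functions $w_a:[0,\infty)\to[0,1]$ for $0\le a\le T$, nonincreasing in $\lambda$ and Lipschitz in $a$ for each $\lambda$, with the following properties.*

*(i) $w_0(\lambda)=(1-e^{-T})^{(1+\mu)\lambda/(\mu+\lambda)}$, and $w_T(\lambda)=0$ for $\lambda\ge1$.*

*(ii) Let $R$ be SPSD, $\phi=-\log w_a$, and $\xi_i=\operatorname{Tr}\phi(R)-\operatorname{Tr}\phi(R/i)$. For almost every $a$ at which $\det w_a(R)>0$,*
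$$\sum_iR_{ii}\,(e^{\xi_i}-1)\ge\operatorname{Tr}\dot\phi(R).$$

*Proof of Theorem 2.* Replacing $G$ by $G/t$, we may assume $t=1$ and $s=T\ge\log20$. By monotonicity we may also assume $p_i=1-e^{-TG_{ii}}$.

Give each column $i$ an independent Poisson clock of rate $G_{ii}$, and let $S_a$ be the set of columns whose clocks have rung by time $a$. Then $S_T$ has the law of the sample. Fix $\mu>0$ and put $Z(a,S)=\det w_a(G/S)$. The chain $S_a$ has finitely many states, so $\mathbf EZ(a,S_a)$ is Lipschitz in $a$. Its derivative is, almost everywhere, the expectation at $S=S_a$ of
$$\dot Z(a,S)+\sum_iG_{ii}\big[Z(a,S\cup\{i\})-Z(a,S)\big].\tag{10}$$

Each bracket is nonnegative, because $w_a$ is nonincreasing and the error decreases. If $Z(a,S)=0$ and $0<a<T$, then $\dot Z(a,S)=0$ whenever it exists, since $Z\ge0$. If $Z(a,S)>0$, put $R=G/S$. Since $G_{ii}\ge R_{ii}$, expression (10) is at least
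$$Z(a,S)\Big(\sum_iR_{ii}(e^{\xi_i}-1)-\operatorname{Tr}\dot\phi(R)\Big),$$
which is nonnegative by (ii). Hence $\mathbf EZ(a,S_a)$ is nondecreasing, and (i) gives
$$\Pr\big[\|G/S_T\|_2<1\big]\ge\mathbf EZ(T,S_T)\ge Z(0,\emptyset)=(1-e^{-T})^{(1+\mu)d_\mu}.$$

Optimizing over $\mu$ proves (8). For (9), the case $p=1$ is trivial, and otherwise we take $e^{-s}=1-p$. For $J_{n,t}$, the event in (9) is that every block is hit, which has the stated probability. ∎

*Proof of Corollary 2.* Apply (8) with $t=1/2$ to $G(G+\mu I)^{-1}$. This matrix has diagonal $(\tau_i)$ and trace $d_\mu$. By Lemma 2 its error is $R(R+\mu I)^{-1}$, whose norm is below $1/2$ exactly when $\|R\|_2<\mu$. In the equality case, $\tau_i=1/(2\mu)$ and there are $2d_\mu$ blocks, each missed with probability $e^{-s/2}$. ∎

*Proof of Corollary 3.* Give every column a Poisson clock of rate one. Let $\Gamma$ be the time of the $l$th ring or, without replacement, the time at which $l$ distinct clocks have rung. Then $S_\Gamma$ has the required law.

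The time $\Gamma$ is a sum of independent exponential variables with rates $N_j\ge n/2$. So $t\Gamma$ has mean $th$ and variance at most $2th/(n/t)$, which tends to zero. For fixed $\epsilon>0$, it follows that $S_{h-\epsilon/t}\subseteq S_\Gamma\subseteq S_{h+\epsilon/t}$ with probability tending to one.

Applying (9) to the smaller set bounds the lower limit below by $\exp(-e^{-x+\epsilon})$. Applying its equality case to the larger set bounds the upper limit above by $\exp(-e^{-x-\epsilon})$. Let $\epsilon\to0$. ∎

### 3.4 Construction of the Potential

We now prove Lemma 3. By (2), property (ii) holds if at almost every time there is a function $\psi$ such that
$$e^{\xi_i}-1\ge\langle\psi\rangle_i\quad\text{whenever }R_{ii}>0,\tag{11}$$
$$\dot\phi(\lambda)\le\lambda\psi(\lambda)\quad\text{whenever }w_a(\lambda)>0.\tag{12}$$

For $a<T$ define
$$\kappa=e^{a-T},\quad\rho=\frac1{1-\kappa},\quad b=\log\rho,\quad K=K_0+a,\quad m=(\rho-1)K,$$
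where $K_0>0$ is chosen so that $m/b=\mu/(1+\mu)$ at $a=0$. Then
$$\dot b=\rho-1,\qquad\dot m=\rho m+\rho-1,\qquad\kappa\le b\le\rho-1=\rho\kappa.\tag{13}$$
The function $\phi$ will always have value $b$ and slope $m$ at $\lambda=1$. Only its shape away from $1$ changes between the two stages below.

Let $a_*$ be the first time at which $m=b$. Since $m/b\ge K>a$, we have $a_*<1$. For $a\le a_*+1/2$, the hypothesis on $T$ gives $\kappa\le e^{3/2}/20<1/4$. Writing stars for values at $a_*$, we obtain from (13)
$$\kappa_*\le b_*\le\tfrac13,\qquad\tfrac34\le K_*=\frac{b_*}{\rho_*-1}\le1.$$

**First stage: $0\le a\le a_*$**

Let $\theta=m/b\in(0,1]$, and set
$$Y(\lambda)=\frac1{\theta+(1-\theta)\lambda},\qquad\phi=b\lambda Y,\qquad w_a=e^{-\phi}.$$
This gives the required $w_0$. With $\eta=(\theta-1)/m\le0$, direct substitution shows that $Y=1+\eta(\phi-b)$.

Lemma 2 gives $\xi_i=(\phi(R)^2)_{ii}/\phi(R)_{ii}=\langle\phi Y\rangle_i/\langle Y\rangle_i$. Therefore
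$$1+\eta(\xi_i-b)=\langle Y^2\rangle_i/\langle Y\rangle_i\ge\langle Y\rangle_i>0.$$

Let $H(\xi)=(e^\xi-1)/(1+\eta(\xi-b))$, on the interval of $\xi\ge0$ where the denominator is positive. This is a product of two nonnegative nondecreasing convex functions, so it lies above its tangent at $b$. Hence
$$e^{\xi_i}-1\ge\langle Y\rangle_i\,H(\xi_i)\ge\langle\psi\rangle_i,\qquad\psi=Y\big[H(b)+H'(b)(\phi-b)\big].$$
This is (11), with $H(b)=\rho-1$ and $H'(b)=\rho-\eta(\rho-1)$.

Both $\dot\phi$ and $\lambda\psi$ equal $\lambda Y^2$ times an affine function of $\lambda$. At $\lambda=1$, by (13), both have value $\rho-1$ and slope $\rho m+\rho-1$. They are therefore equal, which proves (12). At the end of this stage, $\phi(\lambda)=b_*\lambda$.

**Second stage: $a_*<a\le T$**

Set $\gamma=\min\{2(a-a_*),1\}$ and $\nu=(1-\gamma)b_*$. Define
$$v_1=1-\gamma\nu\lambda,\qquad v_2=\rho^{-\gamma}\big(1-\gamma m(\lambda-1)\big),$$
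$$v=\min\{v_1,v_2\},\qquad w_a=(v_+)^{1/\gamma}.$$

Let $L(\gamma,x)=-\gamma^{-1}\log(1-\gamma x)$ for $\gamma x<1$. It extends smoothly to $L(0,x)=x$. The two branches of $\phi$ are $L(\gamma,\nu\lambda)$ and $b+L(\gamma,m(\lambda-1))$, and both tend to $b_*\lambda$ as $a\downarrow a_*$. When $\gamma=1$ we have $v_2=1-\kappa-\kappa K(\lambda-1)$. This extends smoothly to $a=T$, where it equals $K(1-\lambda)$. So $w_a(\lambda)$ is Lipschitz in $a$, and (i) holds.

*Position of the branches.* The ratio $b/(\rho-1)=b/(e^b-1)$ decreases with $a$, so it is at most $K_*$. By convexity of the exponential,
$$\frac{\rho^\gamma-1}{\gamma}=\int_0^be^{\gamma y}\,dy\le(1-\gamma)b+\gamma(\rho-1)\le(\rho-1)\big(K_*+\gamma(1-K_*)\big)\le m.$$
The last step uses $1-K_*\le1/2$ and $K\ge K_*+\gamma/2$. Thus $v_2(0)\ge1$, and so $v(0)=1$. Also,
$$v_2(1)\le e^{-\gamma b_*}\le1-\gamma b_*+\gamma^2b_*^2/2<v_1(1).$$
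Since $v_1$ and $v_2$ are affine, $v=v_1$ is possible only for $\lambda<1$.

*Proof of (11).* The function $v$ is concave and nonincreasing, with $v(0)=1$. Lemma 1(b) and the inequality $y^{1/\gamma}\ge1+(y-1)/\gamma$ give
$$e^{\xi_i}-1\ge\rho\,\langle\rho^{-\gamma}/v\rangle_i^{1/\gamma}-1\ge\langle\psi\rangle_i,\qquad\psi=\rho-1+\frac\rho\gamma\Big(\frac{\rho^{-\gamma}}{v}-1\Big).$$

For each $\lambda$ and almost every $a$, the derivative $\dot\phi$ is that of a branch attaining the minimum. It therefore suffices to check (12) on each branch. We use
$$\partial_xL=\frac1{1-\gamma x},\qquad\partial_\gamma L=\frac{\log(1-\gamma x)}{\gamma^2}+\frac{x}{\gamma(1-\gamma x)}\le\frac{x^2}{1-\gamma x},\tag{14}$$
where the inequality comes from $\log(1-y)\le-y$.

*Proof of (12) when $v=v_2$.* Put $x=m(\lambda-1)$, so that $\psi=\rho-1+\rho x/(1-\gamma x)$. By (13) and (14),
$$\dot\phi\le\rho-1+\frac{(\rho+1/K)x+\dot\gamma x^2}{1-\gamma x}.$$
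Using $\lambda=1+x/m$ and $\rho/m=1/(\kappa K)$, we obtain
$$\lambda\psi-\dot\phi\ge\frac{x^2}{K(1-\gamma x)}\Big(\frac1\kappa-\gamma-K\dot\gamma\Big).$$
While $\gamma<1$ we have $\dot\gamma=2$, $K\le3/2$ and $1/\kappa>4$, so the last factor is positive. Afterwards it equals $1/\kappa-1\ge0$.

*Proof of (12) when $v=v_1$.* Once $\gamma=1$, both $\phi$ and $\psi$ vanish on this branch. While $\gamma<1$, use (14) with $\lambda<1$ and $\nu\le b_*\le1/3$ to get
$$\dot\phi\le\frac{-2b_*\lambda+2\nu^2\lambda^2}{1-\gamma\nu\lambda}\le-b_*\lambda.$$
On the other hand, $v\le1$, $\rho^{-\gamma}\ge1-\gamma b$ and $\kappa\le\min\{1/4,\sqrt e\,\kappa_*\}$. Hence
$$\psi\ge\rho-1-\rho b\ge-(\rho-1)^2=-\rho^2\kappa^2\ge-\tfrac49\sqrt e\,\kappa_*\ge-b_*.$$
This proves (12) and completes the proof of Lemma 3. ∎

### 3.5 Analysis of Bounds

*Spectral norm.* Matrix concentration bounds the failure probability by a dimension factor times an exponential, and gives no information once that product exceeds one. Theorem 2 remains exact in that range, subject to $e^{-st}\le1/20$, and it makes no coherence assumption.

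For ridge leverage sampling, Musco and Musco (2017, Theorem 3) obtain $\|R\|_2\le\mu$ with probability $1-\delta$ from $p_i=\min\{1,s\tau_i\}$ and $s=16\log(d_\mu/\delta)$. For $\delta\le1/20$ and $d_\mu\ge1/2$, Corollary 2 shows that $s=2\log(2d_\mu/\delta)$ suffices. Large clusters show that the leading constant $2$ cannot be lowered.

*Frobenius norm.* The order $\mathbf E\|R\|_F^2=O(n^2/l)$ already follows from approximate matrix multiplication (Drineas et al., 2006). What is new in Corollary 1 is the exact value, which is below $n^2/(el)$, together with the extremal matrix. On a matrix with $2l$ equal clusters, even the truncated SVD of rank $l$ has squared error $n^2/(4l)$. So when $2l$ divides $n$, no rank-$l$ method, adaptive or not, improves the worst-case root mean squared error of uniform sampling by more than a factor $2/\sqrt e<1.22$.

*Replacement.* For $t$ dividing $n$, the worst-case expected count in (4) is exactly
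$$\frac nt\binom{n-t}{l}\Big/\binom nl\quad\text{without replacement},\qquad\frac nt\Big(1-\frac tn\Big)^l\quad\text{with replacement}.$$
No rule that selects at most $l$ columns using only the diagonal, the column norms and the leverage scores can beat the first value. Indeed, these quantities are the same for every permutation of $J_{n,t}$. On a random permutation, such a rule therefore behaves like a uniform sample of at most $l$ distinct columns.

## 4 Comparison with Column-Norm Sampling

As Kumar et al. (2009) note, Drineas and Mahoney (2005) suggested column-norm sampling as a better basis for analyzing the Nyström method. We consider $l$ independent draws with $p_i\propto\|G^{(i)}\|^r$. We cover both the norm ($r=1$) and its square ($r=2$).

**Theorem 3.** *Let $r\in\{1,2\}$. Taking suprema over all $n$ and all $n\times n$ SPSD matrices with unit diagonal,*
$$\sup\frac{\mathbf E\|R\|_F}{n}=\Theta\big(l^{-1/(r+2)}\big),\qquad\sup\frac{\mathbf E\|R\|_2}{n}=\Theta\big(l^{-1/(r+1)}\big).$$

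For uniform sampling, the first supremum is at most $(el)^{-1/2}$ by Corollary 1. Integrating (4) bounds the second by $(1+\log l)/l$ for $l\ge3$.

*Proof.* **Upper bounds.** Let $c_i=\|G^{(i)}\|/\sqrt n\le1$, so that $p_i\ge c_i^r/n$. Partition the indices into classes $I$ and put $R_I=G_{II}/(S\cap I)$. We have $Q_SXX^\top Q_S=\sum_IQ_SX_IX_I^\top Q_S$ and $X_I^\top Q_SX_I\preceq R_I$. Hence $\|R\|\le\sum_I\|R_I\|$ in either norm.

The class $\{c_i\le\epsilon\}$ contributes at most $\|G_{II}\|_F\le\epsilon n$. For a class on which $c_i>\zeta$, the draws have scales $N_j=n\zeta^{-r}$ with respect to $G_{II}$.

For the Frobenius norm, take $\epsilon=l^{-1/(r+2)}$ and put all other indices in one class. Corollary 1 gives $\mathbf E\|R_I\|_F^2\le n^2/(el\epsilon^r)\le\epsilon^2n^2$.

For the spectral norm, take $\epsilon=l^{-1/(r+1)}$ and use the classes $\{\zeta<c_i\le2\zeta\}$ with $\zeta=2^j\epsilon$, $j\ge0$. On such a class, $\operatorname{Tr}G_{II}^2\le4\zeta^2n^2$. Theorem 1 with $f(\lambda)=\lambda^2$ gives
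$$\mathbf E\operatorname{Tr}R_I^5\le4\zeta^2n^2\max_\lambda\lambda^3\pi(\lambda)\le4\zeta^2n^2\Big(\frac{3n}{el\zeta^r}\Big)^3\le6\cdot2^{-j}(\epsilon n)^5.$$
Taking fifth roots and summing over $j$ gives $\mathbf E\|R\|_2=O(\epsilon n)$.

**Lower bounds.** Take $G=\mathbf 1\mathbf 1^\top\oplus G'$, with both blocks of order $n'=n/2$. If the columns of $G'$ have norm at most $\zeta\sqrt{n'}$, then each has $p_i\le\zeta^r/n'$.

For the Frobenius norm, let $G'$ consist of $d=\lceil(2l)^{2/(r+2)}\rceil$ equal clusters, so that $\zeta=d^{-1/2}$. Each cluster is hit with probability at most $ld^{-1-r/2}\le1/2$. If $M$ clusters are missed, then $\|R\|_F\ge(n'/d)\sqrt M\ge n'Md^{-3/2}$. Hence $\mathbf E\|R\|_F\ge n'/(2\sqrt d)$.

For the spectral norm, use the equicorrelated block of Wang and Zhang (2013). Let $G'=(1-\epsilon)I+\epsilon\mathbf 1\mathbf 1^\top$, with $\epsilon=\frac12l^{-1/(r+1)}$ and $n'\ge\max\{\epsilon^{-2},2l\}$. We may take $\zeta=\sqrt2\,\epsilon$. The number $M$ of distinct sampled columns of $G'$ then satisfies $\epsilon\,\mathbf EM\le2l\epsilon^{r+1}\le1/2$. On the other $n'-M\ge n'/2$ indices of this block, the error is
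$$(1-\epsilon)I+\frac{\epsilon(1-\epsilon)}{1-\epsilon+M\epsilon}\mathbf 1\mathbf 1^\top .$$
Thus $\|R\|_2\ge n'\epsilon/(4+4M\epsilon)$, and Jensen's inequality gives $\mathbf E\|R\|_2\ge n'\epsilon/6$. ∎

With truncation, the loss can be larger still. Drineas and Mahoney (2005) rescale each sampled index by $(lp_i)^{-1/2}$ in $C$ and $W$ before forming $\tilde G_k$.

**Proposition 1.** *Let $r=2$. For every $l$ there is a unit-diagonal SPSD matrix of order $n=2l+2$ whose best rank-one approximation has Frobenius error $\sqrt{n/2}$, while the rescaled approximation satisfies $\|G-\tilde G_1\|_F\ge n/2$ with probability at least $1/3$.*

*Proof.* Take $G=\mathbf 1\mathbf 1^\top\oplus I$, with both blocks of order $l+1$. Columns of the first block have $p_i=1/(l+2)$, and those of the second have $p_i=1/((l+1)(l+2))$. The second block is hit with probability $1-(1-\frac1{l+2})^l\ge1/3$.

On this event, the second block contributes an eigenvalue at least $(l+1)(l+2)/l$ to the rescaled $W$. The first block contributes at most $l+2$. So $\tilde G_1$ vanishes on the first block, whose Frobenius norm is $l+1$. ∎

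For uniform and diagonal sampling, the expected excess error of $\tilde G_k$ on unit-diagonal matrices is $O(n(k/l)^{1/4})$ (Drineas and Mahoney, 2005; Kumar et al., 2009). Proposition 1 rules out any bound of this type for squared column norms: the worst excess error divided by $n$ does not tend to zero as $l$ grows.

## 5 Conclusion

We identified equal clusters of identical points as an exact worst case for uniform sampling in the untruncated Nyström method. The worst cases rank the methods consistently with the experiments of Kumar et al. (2009). Uniform sampling without replacement comes first. Uniform and diagonal sampling with replacement tie, and column-norm sampling is polynomially worse.

Two questions remain open. We do not know whether Theorem 2 holds without the condition $e^{-st}\le1/20$. For a fixed number of draws, we have the exact worst-case expected count (4) and the limiting probability in Corollary 3, but not the exact worst-case probability at finite $n$.
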